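# Stationary Points of Convex Lipschitz Functions on the Stiefel Manifold Take $(\log r)^{\Theta(1/\varepsilon^2)}$ Exact Queries at Large Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual guarantees for Riemannian subgradient methods on the Stiefel manifold $\mathrm{St}(n,r)$ grow polynomially with the rank $r$, even for convex objectives. We study how far this dependence can be reduced for convex $1$-Lipschitz objectives. With an exact first-order oracle, small $\varepsilon$, $r\ge1/\varepsilon$ and worst-case $n$, the logarithm of the number of queries needed to find an $\varepsilon$-stationary point has order $\varepsilon^{-2}\log(1+\varepsilon^2\log r)$. At fixed accuracy the complexity is therefore polylogarithmic in $r$, with a degree of order $\varepsilon^{-2}$. On a convex set of the same diameter the degree is at most three, so the manifold does carry a penalty. The lower bound covers randomized algorithms and remains valid under heavy-tailed noise. For noise with a bounded $p$-th central moment we prove the weaker upper bound $\exp(O((\log r\log\log r)^{1/3}))$, with all parameters other than $r$ and $n$ fixed.

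## 1 INTRODUCTION

We study the oracle complexity of finding an approximately stationary point of

$$\min_X f(X)\quad\text{subject to }X\in\mathrm{St}(n,r)=\{X\in\mathbb R^{n\times r}:X^\top X=I\}.\tag{1}$$

Li et al. (2021) analyzed Riemannian subgradient methods for (1) when $f$ is $\rho$-weakly convex and $L$-Lipschitz. The paper *Riemannian Stochastic Weakly Convex Optimization Under Heavy-Tailed Noises* (Anonymous, n.d.), called the source paper below, extends their analysis to sub-Weibull noise and to noise with a bounded $p$-th central moment ($p$-BCM). Its rates agree with the Euclidean ones in the iteration count and the failure probability. It concludes that the geometry brings no further penalty.

In both analyses, however, the Euclidean modulus $\rho$ becomes $\rho+L$, and this modulus multiplies the initial gap. The gap can be as large as $2L\sqrt r$. For a convex $1$-Lipschitz objective and an exact oracle, the resulting bound is $O(\sqrt r\,\varepsilon^{-4})$. This case isolates the effect of the manifold, because the constraint is the only source of nonconvexity. It includes the formulations of dual principal component pursuit and orthogonal dictionary learning in Li et al. (2021).

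We ask how much of this rank dependence is necessary. The answer comes from a feature of the Stiefel manifold that the modulus $\rho+L$ ignores. A displacement of length $R\gg1$ has rank $\Omega(R^2)$. Nonconvexity at different length scales must therefore come from different parts of the spectrum of the Lagrange multiplier, whose Frobenius norm is at most $L$.

### 1.1 MAIN CONTRIBUTIONS

All results concern convex $1$-Lipschitz objectives, queries on the manifold, and $\varepsilon$ below an absolute constant.

- For $r\ge1/\varepsilon$ and $n\ge Cr^3$, every randomized algorithm needs $(1+\varepsilon^2\log r)^{c/\varepsilon^2}$ queries, even with exact values and gradients (Theorem 4.1). This rules out every bound of the form $\psi(\varepsilon)(\log r)^k$ with a fixed $k$, whatever the function $\psi$.

- For $\log r\ge\varepsilon^{-2}$, a deterministic Riemannian method uses $(1+\varepsilon^2\log r)^{C/\varepsilon^2}$ exact queries (Theorem 4.2). The logarithm of the complexity is thus determined up to an absolute constant factor (Corollary 4.1).

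- In the same range, the method works with $p$-BCM noise and without function values. At fixed accuracy, noise parameters and confidence, it uses $\exp(O((\log r\log\log r)^{1/3}))$ queries (Theorem 4.3). We do not prove that this bound is tight.

## 2 RELATED WORK

### 2.1 STATIONARY POINTS IN $\mathbb R^n$

Carmon et al. (2020) proved the optimal lower bound for smooth nonconvex functions. Li & Pan (2026) proved an $\Omega(\rho L^2\Delta\varepsilon^{-4})$ bound for weakly convex functions with initial gap $\Delta$, which vanishes in the convex case. Our construction borrows two devices from Carmon et al.: a chain with sign-symmetric links, and random hidden directions (see also Woodworth & Srebro, 2016). Its recursive shape recalls the counters of Klee & Minty (1972).

On the algorithmic side, we use successive regularization as in Allen-Zhu (2018) and shrinking traps as in Bubeck & Mikulincer (2020). Our local step produces an accuracy certificate in the sense of Nemirovski et al. (2010). Cutkosky et al. (2023) also use online learning to certify nonsmooth stationarity. Our global analysis is an energy increment argument, in the spirit of Frieze & Kannan (1999).

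### 2.2 NONSMOOTH OPTIMIZATION OVER RIEMANNIAN MANIFOLDS

The closest upper bounds are those of Li et al. (2021), Davis et al. (2025) and the source paper. Their worst-case dependence on $r$ is polynomial. Cui et al. (2026) study retraction-free subgradient methods, and Yang & Lai (2026) study steepest descent on manifolds in general norms. Criscitiello & Boumal (2023) and Criscitiello (2026) prove curvature-dependent lower bounds for geodesically convex functions on hyperbolic space. These do not apply to (1), since geodesically convex functions on a compact connected manifold are constant.

### 2.3 STOCHASTIC OPTIMIZATION UNDER HEAVY-TAILED NOISES

Zhang et al. (2020) analyzed clipping under $p$-BCM noise. Zhu et al. (2025) treated weakly convex objectives on convex sets, and the source paper transfers their results to (1). We handle the noise with the median-of-means estimator of Nemirovski & Yudin (1983).

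### 2.4 NOTATIONS

We write $\|\cdot\|_s$ for the Schatten $s$-norm, so $\|\cdot\|_\infty$ is the spectral norm, and $\|\cdot\|$ for the Frobenius norm. Let $\mathrm{sym}A=(A+A^\top)/2$. The projection onto the tangent space $T_X$ is $\mathcal P_XA=A-X\,\mathrm{sym}(X^\top A)$. The polar retraction is $\mathcal R_X(\xi)=(X+\xi)(I+\xi^\top\xi)^{-1/2}$. Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

## 3 PRELIMINARIES

The Riemannian subdifferential is $\partial_{\mathcal R}f(X)=\mathcal P_X\partial f(X)$. We use the stationarity measure of the source paper, with its parameter $2(\rho+L)$ evaluated at $\rho=0$ and $L=1$:

$$\Theta(X)=2\max\big\{\|\hat X-X\|:\hat X\in\arg\min_{Y\in\mathrm{St}(n,r)}f(Y)+\|Y-X\|^2\big\}.\tag{2}$$

Every such $\hat X$ satisfies $\mathrm{dist}(0,\partial_{\mathcal R}f(\hat X))\le\Theta(X)$. For $X,Y\in\mathrm{St}(n,r)$, expanding $Y^\top Y=I$ gives

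$$Y-X=\mathcal P_X(Y-X)-\tfrac12X(Y-X)^\top(Y-X).\tag{3}$$

**Assumption 3.1.** *The function $f:\mathbb R^{n\times r}\to\mathbb R$ is convex and $1$-Lipschitz in the Frobenius norm.*

**Assumption 3.2** (exact oracle). *A query at $X\in\mathrm{St}(n,r)$ returns $f(X)$ and an element of $\partial_{\mathcal R}f(X)$.*

**Assumption 3.3** ($p$-BCM oracle). *A query at $X\in\mathrm{St}(n,r)$ returns only a fresh sample $G(X,\zeta)$, with $\mathbb EG\in\partial_{\mathcal R}f(X)$ and $\mathbb E\|G-\mathbb EG\|^p\le\sigma^p$. The parameters $p\in(1,2]$ and $\sigma$ are known.*

Let $N(r,\varepsilon)$ be the least query budget with the following property. For every $n\ge r$, some randomized algorithm returns $X$ with $\Theta(X)\le\varepsilon$, with probability at least $2/3$, on every instance satisfying Assumptions 3.1 and 3.2.

**Remark 3.1.** *Convex functions are $\rho$-weakly convex for every $\rho>0$, and exact subgradients satisfy both noise assumptions of the source paper. A lower bound on $N$ therefore applies in both of its settings.*

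## 4 MAIN RESULTS

Section 4.1 gives the lower bound. Section 4.2 gives the matching algorithm, and Section 4.3 treats noise. Throughout, $\varepsilon_0$ is a sufficiently small absolute constant.

### 4.1 A LOWER BOUND FOR RANDOMIZED FIRST-ORDER METHODS

**Theorem 4.1.** *Let $\varepsilon\le\varepsilon_0$, $r\ge1/\varepsilon$ and $n\ge Cr^3$. Consider a randomized algorithm that queries values and Euclidean gradients at no more than*

$$(1+\varepsilon^2\log r)^{c/\varepsilon^2}$$

*points of $\mathrm{St}(n,r)$. There is a function satisfying Assumption 3.1, smooth near the manifold, on which its output has $\Theta(X)>\varepsilon$ with probability at least $0.9$.*

The proof is in Appendices B and C. It applies unchanged to any larger proximal parameter in (2).

For comparison, replace $\mathrm{St}(n,r)$ in (1) and (2) by a closed convex set of diameter $2\sqrt r$. Recursive regularization (Allen-Zhu, 2018) then needs only $O(\varepsilon^{-2}\log^3(r/\varepsilon))$ queries. Indeed, suppose that $X$ has optimality gap at most $\omega$, and add $\eta\|\cdot-X\|$ to the objective. The new minimizers lie within $\omega/\eta$ of $X$, so $O(\eta^{-2})$ subgradient steps reduce the gap to $\omega/2$. Take $k=O(\log(r/\varepsilon))$ rounds with $\eta=\varepsilon/(4k)$. The distance $d$ to the proximal point then satisfies $d^2\le\varepsilon^2/16+\varepsilon d/4$, so $2d\le\varepsilon$. The growing degree in Theorem 4.1 is thus caused by the manifold.

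### 4.2 RIEMANNIAN MULTISCALE METHOD UNDER THE EXACT ORACLE

Let $M=\lceil\log r\rceil$. The method takes two integers $B,m\in[1,M]$. For a small constant $c_1$ and a large constant $C_1$, put

$$E=\Big\lceil\frac{1+M/B}{m}\Big\rceil,\quad\theta=\frac{c_1^2\varepsilon^2}{E},\quad\eta=\frac{c_1\varepsilon}{M+1},\quad H=B+\Big\lceil\frac{C_1\log(1+m)}{\theta}\Big\rceil.\tag{4}$$

Level $j$ has radius $R_j=8^{M-j}$ and resolution $\omega_j=8^{-2H}R_j$.

A local step at $Z$ searches the set $\mathcal K=\mathcal K_0\cap\mathcal K_1$, which has one long axis $W$:

$$\mathcal K_0=\{\xi\in T_Z:\|\xi\|_3\le\omega^{2/3},\ \|\xi\|_\infty\le1\},\qquad\mathcal K_1=\{\xi+sW:\|\xi\|\le\omega/\eta,\ |s|\le m\omega\}.$$

---

**Algorithm 1** Local step

1. Input: a point $Z$, a convex function $\Phi$, a resolution $\omega$ and a matrix $W$. Set $\mathcal S=\mathcal K$ and $d=W/\|W\|$, with $d=0$ if $W=0$.
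2. While $\mathcal S\ne\emptyset$:
   - Let $s$ be the midpoint of the interval $\{\langle d,\xi\rangle:\xi\in\mathcal S\}$.
   - Run $\lceil C\eta^{-2}\rceil$ steps of projected online gradient descent on the slab $\{\xi\in\mathcal K:|\langle d,\xi\rangle-s|\le\omega/\eta\}$. At the iterate $\xi_t$, query $Y_t=\mathcal R_Z(\xi_t)$ and use the vector $v_t\in\partial_{\mathcal R}\Phi(Y_t)$.
   - If some $\Phi(Y_t)\le\Phi(Z)-\omega$, return the **move** $Y_t$. Otherwise delete from $\mathcal S$ every $\xi$ with $\langle v_t,\xi_t-\xi\rangle\le\omega$ for some $t$.
3. Return the **certificate** $(V,u)$ constructed in Lemma D.1.

---

**Algorithm 2** Riemannian multiscale method

1. Input: $X\in\mathrm{St}(n,r)$. Set $\Gamma=0$, $\mathcal L=\emptyset$, $j=0$ and $a=\sqrt{\theta/m}$.
2. While $j\le M$, perform a *trial*:
   - Set $a_j=a$, $F=f+\langle\Gamma,\cdot\rangle$, $\Phi=F+\frac{a}{R_j}\|\cdot-X\|_3^3$ and $Z=X$.
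   - Repeat Algorithm 1 with $\omega=\omega_j$ and $W=\sum_{i\in\mathcal L}\frac{a_i}{R_i}(Z-Z_i)$, replacing $Z$ by each move, until one of the following occurs.
   - **Failure:** $F(Z)\le F(X)-aR_j$. Store the *witness* $Z_j=Z$ and add $j$ to $\mathcal L$. Set $a\leftarrow a\sqrt{1+\theta}$ and $j\leftarrow j+1$.
   - **Success:** a certificate $(V,u)$ is returned. Set $X\leftarrow Z$, $\Gamma\leftarrow\Gamma+aV-u$, $a\leftarrow\sqrt{\theta/m}$ and $j\leftarrow j+B$. After every $m$-th success, empty $\mathcal L$.
3. Output $X$.

---

After a failure the method stays at $X$, although it has found a point with a smaller value of $F$. It keeps that point as evidence that part of the Lipschitz constant has been used at scale $R_j$.

**Theorem 4.2.** *Suppose Assumptions 3.1 and 3.2 hold, $\varepsilon\le\varepsilon_0$ and $\log r\ge\varepsilon^{-2}$. Set $B=\lceil\varepsilon^{-2}\rceil$ and $m=\lceil1+M/B\rceil$. For every $n\ge r$, Algorithm 2 returns $X$ with $\Theta(X)\le\varepsilon$ after at most $(1+\varepsilon^2\log r)^{C/\varepsilon^2}$ queries.*

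For smaller ranks, the known bound $O(\sqrt r\,\varepsilon^{-4})$ completes the picture.

**Corollary 4.1.** *For $\varepsilon\le\varepsilon_0$ and $r\ge1/\varepsilon$,*

$$c\,\varepsilon^{-2}\log(1+\varepsilon^2\log r)\le\log N(r,\varepsilon)\le C\,\varepsilon^{-2}\log(1+\varepsilon^2\log r).$$

*In particular, $(\log r)^{c/\varepsilon^2}\le N(r,\varepsilon)\le(\log r)^{C/\varepsilon^2}$ whenever $\log r\ge\varepsilon^{-4}$.*

### 4.3 RIEMANNIAN MULTISCALE METHOD UNDER THE $p$-BCM NOISES

The long axis $W$ magnifies gradient errors. Emptying the witness list more often limits its length.

**Theorem 4.3.** *Suppose Assumptions 3.1 and 3.3 hold, $\varepsilon\le\varepsilon_0$, $\log r\ge\varepsilon^{-2}$ and $\delta\in(0,1)$. Let $q=p/(p-1)$ and $B=m=\lceil(\varepsilon^{-2}M\log M)^{1/3}\rceil$. With median-of-means estimates, Algorithm 2 returns $X$ with $\Theta(X)\le\varepsilon$, with probability at least $1-\delta$, using at most*

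$$(1+\sigma)^q\exp\Big(Cq\big[(\varepsilon^{-2}\log r\,\log\log r)^{1/3}+\varepsilon^{-2}\log\log r\big]\Big)\log\frac2\delta$$

*queries.*

Sub-Weibull noise has finite variance, so it is covered with $p=2$.

## 5 CONCLUSION

For convex Lipschitz objectives and an exact oracle, the factor $\sqrt r$ in the existing bounds can be replaced, at fixed small accuracy, by a power of $\log r$. The best power has order $\varepsilon^{-2}$. This is a statement about query complexity: the improvement requires $r$ to be exponential in $\varepsilon^{-2}$, and we make no claim about practical performance.

Two questions remain open. Under noise, our bounds leave a gap between a power of $\log r$ and $\exp(O((\log r\log\log r)^{1/3}))$. Our upper bounds also do not cover general weakly convex objectives.

## A AUXILIARY INEQUALITIES

We say that a matrix $V$ has *scale* $R$ if $\|V\|_{3/2}\le CR^{1/3}$ and $\|V\|_3\le CR^{-1/3}$.

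**Lemma A.1.** *(i) If $\|A\|_\infty\le2$ and $\|A\|_3\le4R^{2/3}$, then $A^\top A/R$ and $3A(A^\top A)^{1/2}/R$ have scale $R$.*

*(ii) If $V_j$ has scale $R_j=8^{M-j}$ for each $j$, then $\|\sum_ja_jV_j\|^2\le C\sum_ja_j^2$.*

*Proof.* In (i), the singular values of both matrices are proportional to the squared singular values of $A$. The claim follows from $\|A^\top A\|_{3/2}=\|A\|_3^2$ and $\|A^\top A\|_3\le2\|A\|_3$. In (ii), Hölder's inequality gives $|\langle V_i,V_j\rangle|\le\|V_i\|_3\|V_j\|_{3/2}\le C2^{i-j}$ for $i\le j$. Summing over pairs proves the claim. □

**Lemma A.2.** *Let $\xi,\xi'\in\mathcal K_0$ and $Y=\mathcal R_Z(\xi)$. Then*

$$\|Y-Z-\xi\|\le\omega/2,\qquad\|Y-Z\|_s\le2\|\xi\|_s\ \ (s\ge1),\qquad\|\xi'-\mathcal P_Y\xi'\|\le2\omega.$$

*Proof.* Elements of $\mathcal K_0$ satisfy $\|\xi\|_4^4\le\|\xi\|_3^3\le\omega^2$. If $\xi$ has singular values $s_i\le1$, then $Z+\xi-Y$ has singular values $\sqrt{1+s_i^2}-1\le s_i^2/2$. This gives the first two bounds. The third follows from $\mathrm{sym}(Y^\top\xi')=\mathrm{sym}((Y-Z)^\top\xi')$, whose norm is at most $\|Y-Z\|_4\|\xi'\|_4$. □

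**Lemma A.3** (median of means). *Let a random vector have $p$-th central moment at most $s^p$, and let $0<\kappa\le s$. Its mean can be estimated within $\kappa$, with probability $1-\delta$, from $(Cs/\kappa)^q\log(2/\delta)$ independent samples, where $q=p/(p-1)$.*

*Proof.* By the von Bahr–Esseen inequality in Hilbert space, an average of $k$ samples has $p$-th central moment at most $2k^{1-p}s^p$. For $k\ge(24s/\kappa)^q$, it is within $\kappa/3$ of the mean with probability at least $3/4$. Take $O(\log(2/\delta))$ such averages and return one that is within $2\kappa/3$ of a majority of them. Hoeffding's inequality finishes the proof. □

## B PROOF SKETCH AND CONSTRUCTION FOR THEOREM 4.1

The hard function is a sum of binary counters. Each level of a counter uses its own block of columns, and its weight is $1+\tau^2$ times that of the level above, where $\tau\asymp\varepsilon$. An unfinished counter has a Riemannian gradient that is an $\Omega(\tau)$ fraction of its Euclidean gradient. Its Euclidean gradient can be small, however, so we use many counters. Finer counters are switched off once the coarser ones have used up the Lipschitz constant.

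**Parameters.** Fix a small constant $\beta$, then a large integer constant $D$, and put $\alpha=D^{-2/3}$. Until the final proof, $c$ and $C$ do not depend on $\beta$ or $D$, whereas $C_D$ may depend on both. For $\tau\in(0,1/2]$ and an integer $J\ge1$, let $K=\lceil(1+\tau^2)^{2J}\rceil$.

Take $K$ complete binary trees, each with $J$ levels. Tree $b$ occupies the levels $j=(b-1)J+1,\dots,bJ$, from its root to its leaves. For these levels set

$$k_j=D^{2(KJ-j)},\qquad w_j=\tau(1+\tau^2)^{j-bJ},\qquad A_j=w_j\sqrt{k_j}.$$

Since $\sum_{i\ge0}(1+\tau^2)^{-2i}\le\tau^{-2}$, each tree has $\sum_jw_j^2\le1$. We always have $A_{j+1}\le2A_j/D$. Within a tree we also have $A_j\le DA_{j+1}$.

Assume $D^{2KJ}\le r$. Give level $j$ its own block $X_j$ of $k_j$ columns of $X$. Give each node $t$ of that level a matrix $U_t\in\mathbb R^{n\times k_j}$. The columns of all the $U_t$ together are orthonormal.

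**Node variables.** For a node $t$ at level $j$, define

$$y_t=\frac{\mathrm{sym}(U_t^\top X_j)}\beta,\qquad z_t=\frac{\mathrm{tr}\,y_t}{k_j},\qquad s_t=\frac{\mathrm{tr}(\alpha^2I+y_t^2)^{1/2}}{k_j},\qquad|y_t|=\frac{\|y_t\|}{\sqrt{k_j}}.$$

Then $|z_t|\le\|y_t\|_1/k_j\le s_t$ and $\alpha\le s_t\le(\alpha^2+|y_t|^2)^{1/2}$. The gradients of $z_t$ and $s_t$ with respect to $y_t$ have spectral norm at most $1/k_j$.

Dots denote derivatives along a straight line. We have $|\dot z_t|,|\dot s_t|\le|\dot y_t|$ and $|\ddot s_t|\le|\dot y_t|^2/\alpha$. The last bound holds because a Lipschitz scalar function, applied to symmetric matrices, keeps its Lipschitz constant in the Frobenius norm.

**Switches.** Let $\vartheta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $\pi/2$ on $[1,\infty)$. Put

$$\mathrm{off}_t=\cos\vartheta(s_t-1),\qquad\mathrm{on}_t=\sin\vartheta(s_t-2).$$

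Let $\pi_t=\mathrm{off}_t$ for a root or a first child. Let $\pi_t=\mathrm{on}_{t'}\mathrm{off}_t$ for a second child with sibling $t'$. Let $v_t$ be the product of $\pi$ over the proper ancestors of $t$.

Since $\mathrm{on}_t\mathrm{off}_t=0$, two siblings cannot both have $\pi>0$. Hence at any level, the nodes with $v_t>0$, if any, are a root or one pair of siblings. Write $\bar v_j$ for their common value, or $0$ if there are none. This is a smooth function: below a root, it is half the sum of the $v_t$ at level $j$.

For tree $b$ and its levels $j$, define

$$\mu_b=\sum_{j\text{ in tree }b}w_j^2\bar v_j^4,\qquad\gamma_b=\prod_{b'<b}\cos\vartheta(\mu_1+\dots+\mu_{b'}-1),\qquad\chi_j=\gamma_b\bar v_j,\qquad x_j=w_j\chi_j^2.$$

A node is *active* if $\gamma_bv_t>0$. We have $\mu_b\le1$, and $\gamma_b>0$ forces $\mu_1+\dots+\mu_{b-1}<2$. Therefore

$$\sum_jx_j^2\le3.\tag{5}$$

**The function.** Let $\varphi(z)=1/(1+e^{-z})$ and $\Lambda(x)=\int_0^x\sin\vartheta(s/\alpha-3)\cos\vartheta(s-3)\,ds$. Thus $0\le\Lambda\le4$ and $0\le\Lambda'\le1$. Also $\Lambda(x)=0$ for $x\le3\alpha$, and $\Lambda(x)\ge x-4\alpha$ for $x\le3$.

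Let $t^*$ be the second child of $t$, with $\mathrm{on}_{t^*}=1$ if $t$ is a leaf. Define

$$G_t=\underbrace{\Lambda(s_t+z_t)\varphi(z_t)-\Lambda(s_t-z_t)\varphi(-z_t)}_{\text{latch}}+\underbrace{\alpha^2\pi_t^2\,\mathrm{on}_{t^*}\varphi(z_t/\alpha)}_{\text{trigger}}.$$

Writing $j(t)$ and $b(t)$ for the level and tree of $t$, set

$$h=\sum_tA_{j(t)}(\gamma_{b(t)}v_t)^2G_t,\qquad h_0=\sum_jA_j\chi_j^2\Big(\frac{\|X_j\|^2}{k_j}-1\Big).$$

The function $h_0$ vanishes on the manifold. A multiple of it will make $h$ convex.

## C THE LOWER BOUND

### C.1 CONVEXITY AND LIPSCHITZ CONTINUITY

**Lemma C.1.** *For some $\lambda\le C_D$, the function $h+\lambda h_0$ is convex and $C_D$-Lipschitz on $\Omega=\{X:\|X\|_\infty<2\}$.*

*Proof.* Differentiate in a direction $\Xi$, and put

$$e_j=\frac{\|\Xi_j\|}{\beta\sqrt{k_j}},\qquad\Sigma_j=\sum_{i<j}(j-i)\chi_ie_i,\qquad\mathcal Q=\sum_jA_j\chi_j^2e_j^2.$$

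Every node at level $j$ has $|\dot y_t|\le e_j$. The square of a nonnegative smooth function has vanishing first and second derivatives at its zeros. We may therefore ignore inactive nodes and levels.

*Weights.* Consider a product $\chi=\prod_lp_l$ of factors in $[0,1]$, and let $\Pi_l$ be the product of the factors before $p_l$. Suppose that $\Pi_l|\dot p_l|\le d_l$ and $\Pi_l^2|\ddot p_l|\le d_l^2/\alpha$. The product rule gives

$$|\dot\chi|\le\sum_ld_l,\qquad\chi|\ddot\chi|\le\Big(\sum_ld_l\Big)^2/\alpha.$$

Apply this to $\bar v_j$, which is locally the product of the switches along the active path, with $d_i=C\bar v_ie_i$. Summing over the levels of tree $b$ gives

$$|\dot\mu_b|\le C\sum_i\bar v_i^2e_i,\qquad|\ddot\mu_b|\le\frac C\alpha\Big(\sum_i\bar v_ie_i\Big)^2.$$

Now apply the same rule to $\chi_j$. Its factor $\cos\vartheta(\mu_1+\dots+\mu_b-1)$ admits $d=C\sum_{i\le bJ}\chi_ie_i$, because $\gamma_b$ is nonincreasing in $b$. Level $i$ enters at most $j-i$ factors. Hence

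$$|\dot\chi_j|\le C\Sigma_j,\qquad\chi_j|\ddot\chi_j|\le C\Sigma_j^2/\alpha.\tag{6}$$

For an active node $t$ at level $i<j$, the same computation gives

$$|\partial\chi_j^2/\partial s_t|\le C(j-i)\chi_i^2.\tag{7}$$

Within one tree, (7) uses $\chi_j\le\chi_i$. Across trees, it uses $\chi_j\le\gamma_{b(t)}$ and $|\partial\mu_{b(t)}/\partial s_t|\le C\bar v_i^2$.

Cauchy–Schwarz gives $\Sigma_j^2\le C\sum_{i<j}2^{j-i}\chi_i^2e_i^2$. Since $A_j\le(2/D)^{j-i}A_i$,

$$\sum_jA_j\Sigma_j^2\le C\mathcal Q/D.\tag{8}$$

*Convexity.* For an active node $t$ at level $j$, we have $|G_t|\le C$ and

$$\chi_j^2(\dot G_t^2+|\ddot G_t|)\le C_D(\chi_j^2e_j^2+\chi_{j+1}^2e_{j+1}^2).$$

The last term occurs only when $t$ has children. In that case $\chi_j\pi_t\le\chi_{j+1}$ and $A_j\le DA_{j+1}$. Together with (6) and (8), this gives $|\ddot h|\le C_D\mathcal Q$.

Put $N_j=\|X_j\|^2/k_j-1$. On $\Omega$ we have $|N_j|\le3$, $|\dot N_j|\le4\beta e_j$ and $\ddot N_j=2\beta^2e_j^2$. By (6) and Young's inequality, the second derivative of $\chi_j^2N_j$ is at least $\beta^2\chi_j^2e_j^2-C\Sigma_j^2/\alpha$. Thus

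$$\ddot h_0\ge\Big(\beta^2-\frac C{\alpha D}\Big)\mathcal Q\ge\frac{\beta^2}2\mathcal Q,$$

because $\alpha D=D^{1/3}$ is large. A constant multiple of $h_0$ therefore makes $h$ convex.

*Lipschitz continuity.* By (7) and the decay of $A_j$,

$$|\dot h|+|\dot h_0|\le C_D\sum_jA_j\chi_j^2e_j=\frac{C_D}\beta\sum_jx_j\|\Xi_j\|.$$

Now use (5) and Cauchy–Schwarz. □

Divide $h+\lambda h_0$ by this Lipschitz bound, and let $f$ be the supremum of its tangent planes at points of $\Omega$. Then $f$ satisfies Assumption 3.1 and agrees with the normalized function on $\Omega$.

### C.2 ABSENCE OF STATIONARY POINTS

Fix $X\in\mathrm{St}(n,r)$ at which every root has $s_t<3$. Call a node *pulled* if it is active, $s_t<3$, and either $s_t\ge1$ or $\pi_t\mathrm{on}_{t^*}=1$. Let $\mathcal J$ be the set of levels containing a pulled node.

**Lemma C.2.** *Let $x_i>0$. The tree of level $i$ has a level in $\mathcal J$ that is at least $i-1$. The first such level $j^*(i)$ satisfies $x_i\le(1+\tau^2)^{i-j^*(i)}x_{j^*(i)}$. Moreover, $\sum_{j\in\mathcal J}x_j^2\ge\tau^2/4$.*

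*Proof.* Let $j\ge i$ be the last level of the tree with $\bar v_j=\bar v_i$.

Suppose that some active node at level $j$ has $s_t<3$, and take the first one. If $s_t\ge1$, it is pulled. Otherwise $\pi_t=1$. The maximality of $j$ then forces $t$ to be a leaf, so it is again pulled.

If there is no such node, then $j$ is not a root level. The parent $t$ of the active pair has $\pi_t>0$ and $\mathrm{on}_{t^*}=1$. If $\pi_t=1$, the parent is pulled. Otherwise the parent or its sibling has $s\in(1,3)$ and is pulled.

In each case there is a level in $\mathcal J$ that is at least $i-1$ and has $\bar v\ge\bar v_i$. Since $\bar v$ is nonincreasing within a tree, $\bar v_{j^*(i)}\ge\bar v_i$. This proves the first claim. Summing a geometric series gives

$$\sum_ix_i^2\le4\tau^{-2}\sum_{j\in\mathcal J}x_j^2.$$

If some $\gamma_b<1$, the trees before the first such $b$ contribute more than $1$ to the left side, and we are done. Otherwise, apply the first claim at each root. Each of the $K$ trees then contributes at least $\tau^2(1+\tau^2)^{-2J}$ to $\sum_{j\in\mathcal J}x_j^2$. □

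**Lemma C.3.** *At such a point, $\|\mathcal P_X\nabla f(X)\|\ge\tau/C_D$.*

*Proof.* Write $g=\nabla h(X)=u+XS$, with $u$ tangent and $S$ symmetric. Since $h_0$ vanishes on the manifold, it suffices to bound $\|u\|$ from below.

*Step 1: the derivative at a pulled node.* Let $t$ be active at level $j$. The switches $\mathrm{on}_t$ and $\mathrm{off}_t$ enter $h$ through the triggers at level $j$, the parent's trigger, and the weights of later levels. By (7), their total contribution to $\partial h/\partial s_t$ has absolute value at most

$$C(\alpha^2+\alpha^2D+1/D)A_j\chi_j^2\le CD^{-1/3}A_j\chi_j^2.\tag{9}$$

This contribution vanishes when $s_t\le1$. The remaining partial derivatives in $s_t$ and $z_t$ are bounded by $CA_j\chi_j^2$. At most two nodes per level are active, so

$$\|g_j\|_\infty\le\frac{Cx_j}{\beta\sqrt{k_j}}.\tag{10}$$

Now let $t$ be pulled, and move $X_j$ in the direction $\beta U_t$. Then $\dot y_t=I$ and no other $y$ changes. Thus $\dot z_t=1$ and $|\dot s_t|\le1$, so $s_t+z_t$ is nondecreasing and $s_t-z_t$ is nonincreasing.

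The derivative of the latch is therefore at least $\Lambda(s_t)\varphi'(z_t)\ge0$. When $s_t\ge8\alpha$, this is at least $s_t\varphi'(3)/2$. With the switches held fixed, the trigger also has nonnegative derivative. When $s_t<8\alpha$, that derivative is at least $\alpha\varphi'(8)$. For large $D$ the error (9) is absorbed, and

$$\langle g_j,U_t\rangle\ge c\,s_tx_j\sqrt{k_j}/\beta.\tag{11}$$

*Step 2: the normal component.* Split the columns into three groups $I$: block $j$, the later blocks, and all remaining columns. Then

$$\langle g_j,U_t\rangle=\langle u_j,U_t\rangle+\sum_I\langle S_{Ij},X_I^\top U_t\rangle,\qquad\|X_I^\top U_t\|\le\sqrt{k_j}.$$

The matrix $S_{jj}=\mathrm{sym}(X_j^\top g_j)$ is symmetric. By (10), its term is at most $\|g_j\|_\infty\beta\|y_t\|_1\le Cs_tx_j\sqrt{k_j}$. For small $\beta$, this is at most half the right side of (11).

For the later blocks, use $S=X^\top(g-u)$. They contain at most $2k_j/D^2$ columns, so

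$$\|S_{Ij}\|\le\frac{Cx_j}{\beta D}+\|u_j\|.$$

For the remaining columns, use $S=(g-u)^\top X$. The gradient vanishes on unused columns, so

$$\|S_{Ij}\|\le\frac C\beta\sum_{i<j}D^{i-j}x_i+\|u^\top X_j\|.$$

Since $s_t\ge\alpha$, every $j\in\mathcal J$ satisfies

$$c\alpha x_j\le\beta\big(2\|u_j\|+\|u^\top X_j\|\big)+\frac CD\sum_{i\le j}2^{i-j}x_i.\tag{12}$$

*Step 3: summation.* If $i\le j\in\mathcal J$ and $x_i>0$, Lemma C.2 gives $i-1\le j^*(i)\le j$ and $x_i\le2x_{j^*(i)}$. The last sum in (12) is therefore at most $C\sum_{l\in\mathcal J,\,l\le j}2^{l-j}x_l$. Taking Euclidean norms over $j\in\mathcal J$ gives

$$(c\alpha-C/D)\Big(\sum_{j\in\mathcal J}x_j^2\Big)^{1/2}\le3\beta\|u\|.$$

Since $\alpha D$ is large, Lemma C.2 completes the proof. □

### C.3 PROOF OF THEOREM 4.1

*Proof.* The constants $\beta$ and $D$ are now fixed. Choose $\tau=C\varepsilon\ge\varepsilon$ so that the bound in Lemma C.3 exceeds $\varepsilon$. Put

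$$x=\tau^2\log r,\qquad J=\Big\lfloor\frac{\log(1+x)}{4\tau^2\log D}\Big\rfloor.$$

Then $K\le2\sqrt{1+x}$. The inequality $\sqrt{1+x}\log(1+x)\le x$ gives $D^{2KJ}\le r$, as required. Since $r\ge1/\varepsilon$ and $\varepsilon_0$ is small, $J\ge2$ and $J\ge c\varepsilon^{-2}\log(1+\varepsilon^2\log r)$. There are at most $r$ nodes, and the $U_t$ have at most $r^2$ columns in total.

Number the nodes of each tree from $1$ to $2^J-1$ in post-order. Call a node *quiet* if $|y_t|\le\alpha$. Near a point where $t$ is quiet, its latch is zero, $\mathrm{off}_t=1$ and $\mathrm{on}_t=0$. The function then depends on $y_t$ only through the trigger of $t$.

Unless $t$ is the first node of its tree, the coefficient of this trigger in $h$ contains the factor $\mathrm{on}$ of the preceding node. For an internal node, that factor is $\mathrm{on}_{t^*}$. For a leaf, it occurs in $v_t\pi_t$. Consequently, if all nodes numbered at least $i$ are quiet at $X$, replacing $U_t$ by zero for the nodes numbered above $i$ does not change $h+\lambda h_0$ near $X$.

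Choose the $U_t$ as a uniformly random orthonormal system. Consider an algorithm making $T\le2^J-2$ queries, and regard its output as query $T+1$. Simulate it by making the above replacement when answering query $i$.

The $i$-th simulated query depends only on the algorithm's seed and on the $U_t$ numbered below $i$. Given these, each column of any other $U_t$ is uniform on the unit sphere of a subspace of dimension at least $n-r^2$. By Markov's inequality,

$$\Pr(|y_t|>\alpha)\le\frac r{\alpha^2\beta^2(n-r^2)}.$$

There are at most $r^2$ pairs $(i,t)$. For $n\ge Cr^3$, with probability at least $0.9$, all nodes numbered at least $i$ are quiet at query $i$, for every $i\le T+1$. On this event the simulated and true runs coincide, and every root is quiet at the output $X$.

Suppose that $\Theta(X)\le\varepsilon$. A proximal point $\hat X$ then lies within $\varepsilon/2$ of $X$ and has Riemannian gradient of norm at most $\varepsilon$. Its roots satisfy $s_t\le2\alpha+\varepsilon/\beta<3$, which contradicts Lemma C.3. Averaging over the $U_t$ gives a fixed hard function. □

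## D PROOF SKETCH AND LOCAL STEP FOR THEOREMS 4.2 AND 4.3

A success at level $j$ adds $a_j$ times a matrix of scale $R_j$ to the tilt $\Gamma$. By Lemma A.1, these additions accumulate in squares. The same lemma bounds $\sum a_j^2$ over the failures, because one multiplier $S$ of bounded norm must account for all the witnesses. Each success costs only a $\theta$ fraction of the failures before it, plus $\theta/m$.

The error $u$ of a local step could invalidate old witnesses, which may be very far away in the Frobenius norm. The long axis prevents this by making $u$ almost orthogonal to $W$.

To prove both theorems together, we allow the following errors.

- In a trial with center $X$, each query point $Y\ne X$ receives an estimate of $f(Y)-f(X)$ with error at most $\omega$. The estimate is kept if $Y$ becomes the iterate. All tests use these recorded values.
- Each vector $v_t$ is within $\kappa$ of $\mathcal P_{Y_t}g_t$ for some $g_t\in\partial\Phi(Y_t)$.

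**Lemma D.1.** *Let $\Phi=f+\langle\Gamma,\cdot\rangle+a\psi$, where $\psi=\|\cdot-X\|_3^3/R$. Suppose that $\|\Gamma\|\le1$, $a\le1$, $\omega\le R$, $\|Z-X\|_3\le R^{2/3}$ and $\kappa(\eta^{-1}+m\|W\|)\le1$.*

*Algorithm 1 makes at most $C\eta^{-2}\log(2+\sqrt r/\omega)$ queries. If it returns no move, its data determine a matrix $V$ of scale $R$ and a matrix $u$ with*

$$\|u\|\le C\eta,\qquad|\langle u,W\rangle|\le C/m.\tag{13}$$

*Moreover, put $\Gamma'=\Gamma+aV-u$ and $F'=f+\langle\Gamma',\cdot\rangle$. There is a symmetric $S$ with $\|S\|\le1+\|\Gamma'\|$ such that, for every $Y\in\mathrm{St}(n,r)$,*

$$F'(Z)-F'(Y)\le\tfrac12\langle S,(Y-Z)^\top(Y-Z)\rangle+C\omega^{1/3}\|Y-Z\|_3+C\omega+\kappa\|Y-Z\|.\tag{14}$$

*Proof.* By Lemma A.2, every query has $\|Y_t-X\|_3\le3R^{2/3}$. Lemma A.1 shows that $\nabla\psi(Y_t)$ has scale $R$. Hence $\|g_t\|,\|v_t\|\le C$.

*Termination.* With $T$ steps, domain diameter $\Delta$ and vectors of norm at most $C$, online gradient descent has average regret at most $C\Delta/\sqrt T$ (Zinkevich, 2003). Each slab has diameter at most $4\omega/\eta$. The average of $\langle v_t,\xi_t-\xi\rangle$ over one round is therefore at most $\omega$ for all $\xi$ in the slab. So the whole slab is deleted from $\mathcal S$.

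Since $\mathcal S$ is convex, what remains lies on one side of the slab. The interval in Algorithm 1 is thus halved in each round. It starts with length at most $2\sqrt r$ and is emptied once its length is at most $2\omega/\eta$. This proves the query bound.

*The certificate.* When $\mathcal S=\emptyset$, the minimax theorem gives convex weights $\lambda_t$ such that

$$\sum_t\lambda_t\langle v_t,\xi_t-\xi\rangle\le\omega\qquad(\xi\in\mathcal K).\tag{15}$$

Let $\bar v$, $\bar g$ and $V$ be the corresponding averages of $v_t$, $g_t$ and $\nabla\psi(Y_t)$. Then $V$ has scale $R$.

Put $\ell_t=\Phi(Z)-\Phi(Y_t)+\langle g_t,Y_t-Z\rangle\ge0$. No move was returned, so $\Phi(Z)-\Phi(Y_t)\le3\omega$. Lemma A.2 and $\kappa\|\xi_t\|\le\omega$ give

$$0\le\ell_t\le\langle v_t,\xi_t\rangle+C\omega.$$

Taking $\xi=0$ in (15) yields $\sum_t\lambda_t\ell_t\le C\omega$. Taking general $\xi$ in the symmetric set $\mathcal K$ yields $\sup_{\mathcal K}\langle\bar v,\cdot\rangle\le C\omega$.

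Since $0\in\mathcal K_0\cap\mathrm{int}\,\mathcal K_1$, the support function of $\mathcal K$ is the attained infimal convolution of those of $\mathcal K_0$ and $\mathcal K_1$. We can therefore choose $u$ with

$$\sup_{\mathcal K_0}\langle\bar v-u,\cdot\rangle+\frac\omega\eta\|u\|+m\omega|\langle u,W\rangle|\le C\omega.$$

This proves (13). With Lemma A.2, it also gives

$$|\langle\bar g-u,\xi\rangle|\le C\omega+\kappa\|\xi\|\qquad(\xi\in\mathcal K_0).\tag{16}$$

*The global inequality.* The matrix $\bar g-u$ equals $\Gamma'$ plus an average of subgradients of $f$. Since $\psi$ is convex, the linearization errors of $f$ at $Z$ are at most $\ell_t$. Hence

$$F'(Y)\ge F'(Z)+\langle\bar g-u,Y-Z\rangle-C\omega.$$

Insert (3) and set $S=\mathrm{sym}(Z^\top(\bar g-u))$. The map $\mathcal P_Z$ increases Schatten norms by at most a factor of two, so

$$\mathcal P_Z(Y-Z)\in\big(2\omega^{-2/3}\|Y-Z\|_3+4\big)\mathcal K_0.$$

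Applying (16) to this tangent component proves (14). □

## E THE UPPER BOUNDS

### E.1 CORRECTNESS OF ALGORITHM 2

An *epoch* is a stretch of trials between two emptyings of $\mathcal L$. Within the current epoch, let $P$ and $Q$ be the sums of $a_j^2$ over the failures and the successes, respectively.

**Lemma E.1.** *There is an absolute constant $C_2$ with the following property. Suppose that $\varepsilon\le\varepsilon_0$, $\log r\ge\varepsilon^{-2}$ and $\kappa\le\eta e^{-C_2m}$. Then Algorithm 2 returns $X$ with $\Theta(X)\le\varepsilon$ and evaluates at most $(M/\varepsilon)^Ce^{CH}$ points. In every local step, all elements of $\mathcal K$ have norm at most $\omega\eta^{-1}e^{C_2m}$.*

*Proof.* For large $C_1$, (4) gives $2^{-H}\le\theta/m$. In particular, $\omega_j\le a_jR_j/2$.

*Step 1: one trial.* Each move lowers the recorded value of $\Phi$ by at least $\omega_j$, and $F\le\Phi$. A trial therefore has at most $\lceil a_jR_j/\omega_j\rceil\le2a_jR_j/\omega_j$ moves. Until failure occurs, $\Phi(Z)-F(Z)<a_jR_j$, which means $\|Z-X\|_3<R_j^{2/3}$. The true values satisfy

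$$F(X)-F(Z)\ge a_jR_j/2\ \text{ at a failure},\qquad F(X)-F(Z)\le2a_jR_j\ \text{ at a success}.\tag{17}$$

A witness $Z_j$ is within $3R_j^{2/3}$ of its own center in $\|\cdot\|_3$. Summing the later displacements shows that every later center satisfies

$$\|X-Z_j\|_3\le4R_j^{2/3}.\tag{18}$$

The first trial succeeds. Indeed, $R_0\ge r^2$ and $a_0\ge c(\log r)^{-2}$, so $a_0R_0/2$ exceeds the range $2\sqrt r$ of $f$ on the manifold.

*Step 2: the induction.* After a run of $i$ consecutive failures, let $P_{\rm run}$ be their sum of $a_j^2$. The update rule gives

$$P_{\rm run}=\frac{(1+\theta)^i-1}m,\qquad a^2=\frac\theta m+\theta P_{\rm run},\qquad\text{and hence}\qquad Q\le\theta(1+P).\tag{19}$$

We show that $P\le C_0$ after every trial, for an absolute constant $C_0$ fixed in Step 4. Assume this for all earlier trials. Taking $c_1$ small and $C_1$ large in terms of $C_0$, we obtain three consequences.

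- By (19), the current trial has $a\le1$, and $Q\le1$.
- By (19), $i\le H-B$. The current level is thus at most $H$ beyond the last success.
- At most $E$ epochs contain a success. Lemma A.1 and (13) therefore give

$$\|\Gamma\|\le C\sqrt{E\theta(1+C_0)}+C(M+1)\eta\le C\sqrt{1+C_0}\,c_1\varepsilon\le\tfrac12.\tag{20}$$

*Step 3: the length of the long axis.* Define

$$\Upsilon=\eta^{-1}+m\sum_{i\in\mathcal L}\frac{a_i}{R_i}\|Z-Z_i\|.$$

Elements of $\mathcal K$ have norm at most $\omega\Upsilon$. A move thus has length at most $2\omega\Upsilon$ and multiplies $\Upsilon$ by at most $1+2m\omega\sum_{i\in\mathcal L}a_i/R_i$. By Step 1, trial $j$ multiplies $\Upsilon$ by at most $\exp(4ma_j\sum_{i\in\mathcal L}a_i8^{i-j})$.

After a failure, $Z$ returns to $X$. The new witness adds at most $4ma_j^2$ times the largest value of $\Upsilon$ during that trial.

The sum of $a_j^2$ over the epoch, including the current trial, is at most $C_0+2$. For a suitable $C_2$ we conclude that

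$$\Upsilon\le\eta^{-1}e^{C_2m}.\tag{21}$$

Thus $\kappa\Upsilon\le1$, and Lemma D.1 applies throughout the trial.

*Step 4: the witnesses.* Consider the potential

$$\Pi=\sum_{i\in\mathcal L}\frac{a_i}{R_i}\big(F(X)-F(Z_i)\big),$$

evaluated with the current center and tilt. It is zero at the start of an epoch. By (17), a failure at level $j$ adds at least $a_j^2/2$. A success at level $j$ changes it by

$$\big(F(Z)-F(X)\big)\sum_{i\in\mathcal L}\frac{a_i}{R_i}+\langle a_jV-u,W\rangle\ \ge\ -Ca_j\sum_{i\in\mathcal L}a_i2^{i-j}-\frac Cm.$$

Here we used (17), (13), and $|\langle V,Z-Z_i\rangle|\le CR_j^{1/3}R_i^{2/3}$, which follows from (18). An epoch has at most $m$ successes. Summing and applying Cauchy–Schwarz gives

$$\Pi\ge P/2-C\sqrt{PQ}-C.\tag{22}$$

For the reverse bound, apply (14) from the last success, at level $l$, to each $Y=Z_i$. Every $i\in\mathcal L$ has $i\le l+H$, so $\omega_l\le R_i$. By (18) and Lemma A.1,

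$$\Pi\le\frac{\|S\|}2\Big\|\sum_{i\in\mathcal L}\frac{a_i}{R_i}(Z_i-X)^\top(Z_i-X)\Big\|+C\sum_{i\in\mathcal L}a_i\Big(\frac{\omega_l}{R_i}\Big)^{1/3}+\kappa\Upsilon\le C\sqrt P+1.\tag{23}$$

The constants in (22) and (23) do not depend on $C_0$. Since $Q\le\theta(1+P)$ and $\theta$ is small, these inequalities bound $P$ by an absolute constant. We take this constant as $C_0$, which closes the induction.

*Step 5: the output.* At termination, the last success has $l>M-H$. Hence $\omega_l\le8^{-H}\le\theta^3$. Let $\hat X$ be any proximal point and put $d=\|\hat X-X\|$. By (2), $d^2\le f(X)-f(\hat X)$. Using (14) with $\|S\|\le3/2$, we obtain

$$d^2/4\le(\|\Gamma\|+C\theta+\kappa)\,d+C\theta^3.$$

By (20), this gives $2d\le\varepsilon$ when $c_1$ is small.

Finally, there are at most $M+1$ trials and at most $3\cdot8^{2H}$ local steps per trial. Each local step evaluates at most $C\eta^{-2}(M+H)$ points. □

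### E.2 PROOF OF THEOREM 4.2 AND COROLLARY 4.1

*Proof.* With the exact oracle, take $\kappa=0$. The stated parameters give $E=1$, $m\le C\varepsilon^2\log r$ and

$$H\le C\varepsilon^{-2}\log(1+\varepsilon^2\log r).$$

The quantity $\log(M/\varepsilon)$ obeys the same bound. Lemma E.1 now proves Theorem 4.2.

The lower bound in Corollary 4.1 is Theorem 4.1. For the upper bound, it remains to treat $\log r<\varepsilon^{-2}$. We recall the argument of Li et al. (2021).

Let $\phi(X)$ be the minimum value in (2). By (3) and convexity, every $v\in\partial_{\mathcal R}f(X)$ satisfies $\langle v,\hat X-X\rangle\le-\frac12\|\hat X-X\|^2$. Their Lemma 1 and its proof identify $\mathcal R_X(\xi)$ with the projection of $X+\xi$ onto the convex hull of the manifold. Hence

$$\phi(\mathcal R_X(-sv))\le\phi(X)-s\,\Theta(X)^2/4+s^2.$$

Take $\lceil2\sqrt r/s^2\rceil$ steps with $s=\varepsilon^2/32$. A uniformly chosen iterate has $\mathbb E\Theta^2\le\varepsilon^2/4$. Thus $N(r,\varepsilon)\le C\sqrt r\,\varepsilon^{-4}\le r^C$ for $r\ge1/\varepsilon$. In the present range, $\log r\le2\varepsilon^{-2}\log(1+\varepsilon^2\log r)$, which finishes the proof. □

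### E.3 PROOF OF THEOREM 4.3

*Proof.* Set $\kappa=\eta e^{-C_2m}8^{-2H}/3$. Use Lemma A.3 to estimate each Riemannian subgradient within $\kappa$.

To estimate values, join the center $X$ to a query point $Y$ by the retraction curves of the moves so far, followed by the curve to $Y$. The curve $s\mapsto\mathcal R_Z(s\xi)$ has speed at most $\|\xi\|$, because it is the projection of a line onto a convex set. By Step 1 and (21), the whole path has length

$$\ell\le3R_j\eta^{-1}e^{C_2m}=\omega_j/\kappa.$$

Parametrize the path as $Y(s)$, $s\in[0,1]$, with constant speed. By the chain rule for convex functions, $\langle G(Y(s),\zeta),\dot Y(s)\rangle$ has mean $f(Y)-f(X)$ when $s$ is uniform. Its $p$-th central moment is at most $((2+\sigma)\ell)^p$. Lemma A.3 estimates this mean within $\kappa\ell\le\omega_j$.

Let $N_0=(M/\varepsilon)^Ce^{CH}$ be the bound in Lemma E.1, and stop the run if it would exceed $N_0$ evaluations. Give each estimate failure probability $\delta/(2N_0)$ and use fresh samples. With probability at least $1-\delta$, all estimates have the required accuracy, and Lemma E.1 gives $\Theta(X)\le\varepsilon$. The number of oracle calls is at most

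$$2N_0\Big(\frac{C(1+\sigma)}\kappa\Big)^q\log\frac{4N_0}\delta\le(1+\sigma)^q\exp\big(Cq[H+m+\log(M/\varepsilon)]\big)\log\frac2\delta.$$

Since $m=B$, we have $E\le2+M/B^2$. The choice of $B$ therefore gives

$$H\le B+C\varepsilon^{-2}(1+M/B^2)\log M\le C\big(B+\varepsilon^{-2}\log M\big).$$

Substituting this into the previous display proves the theorem. □
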